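# FREE STEERING RELAXATION FOR NONCONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Relaxation seeks a stationary point of a function $G$ of $n$ variables by correcting one variable, or one group of variables, at a time. The process is *freely steered* if the only requirement on the order is that each variable be corrected infinitely often. Ostrowski [2] proved convergence under free steering for positive definite linear systems. Schechter [1, Theorem 3.1] proved it for functions with a positive definite Hessian, the iterates being confined to a compact set. The later free steering theorems known to us, such as those of Elkin [3], Ortega and Rheinboldt [4] and Kiwiel [5], all retain some form of convexity.

Without convexity even the cyclic process may fail, as Powell [6] showed, and the known positive results restrict the order. Grippo and Sciandrone [7] and Tseng [8] give conditions under which limit points are stationary, for cyclic orders or orders with bounded gaps. For such orders, convergence of the whole sequence is obtained from sufficient decrease and the Kurdyka–Łojasiewicz inequality in [9], [10], [11]. Random orders are treated in [12], [13]. Their gaps may be unbounded, but the conclusions hold only with probability one.

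We keep free steering and drop convexity. All sequences considered lie in a compact subset of the domain. We first show that a relaxation sequence whose steps tend to zero converges unless $G$ has a certain kind of flat valley. This contains Schechter's theorem.

We then take any $G$ with a locally Lipschitz gradient and add a polynomial $w$ of degree at most $d$. For almost every $w$, relaxation converges to a stationary point of $G+w$, simultaneously for all starting points and all free steering orders, in each of these cases:

1. $d>n/2$, and $G+w$ is strictly convex in each variable separately on a convex domain.
2. $d\ge n$, and the steps tend to zero.
3. $d\ge 2n+1$, with no further condition. This includes exact minimization along each line, with ties broken in any way.

The first bound on $d$ is best possible for every $n\ge4$, and the second for every $n\ge3$. With one degree less, there is a polynomial $G$ for which *every* small perturbation admits a relaxation sequence with no stationary limit point. We do not know whether the third bound is sharp. Finally we treat a class of nonconvex difference equations for which no perturbation is needed.

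Three ideas are borrowed. Schechter observed that a variable is eventually left alone near any limit point where its residual is not zero. Induction on the set of indices in use goes back to Amemiya and Ando [14]. Counting equations against unknowns in a space of polynomial perturbations is a standard transversality argument; compare [15].

**2. Definitions.** Let $K$ be an open subset of Euclidean space $E_n$, $n\ge2$. Let $G\in C^1(K)$ and $r=\operatorname{grad}G$. A *stationary point* is a solution of $r(u)=0$.

Let $V_1,\dots,V_m$ be nonzero subspaces whose sum is $E_n$, and put $Z=\{1,\dots,m\}$. Let $P_i$ be the orthogonal projection on $V_i$, and let $r_i=P_ir$. The principal case is that of the $n$ coordinate axes, but blocks, overlapping or not, are allowed.

A sequence $\{u^p\}$ in a compact subset of $K$ is a *relaxation sequence* if there are indices $i_p\in Z$, each element of $Z$ occurring infinitely often, and a number $c$ such that
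$$u^{p+1}-u^p\in V_{i_p},\qquad G(u^p)\to c,\qquad r_{i_p}(u^{p+1})\to0. \tag{2.1}$$
It is *exact* if $r_{i_p}(u^{p+1})=0$ for all $p$. It has *vanishing steps* if $u^{p+1}-u^p\to0$. By (2.1), the limit of a convergent relaxation sequence is stationary.

In place of a positive definite Hessian we sometimes assume

(a′) $K$ is convex, and $G$ is strictly convex on $K\cap(x+V_i)$ for all $x\in K$, $i\in Z$.

For the coordinate axes and convex $K$, this holds if $G\in C^2$ and the diagonal entries $a_{ii}$ of its Hessian are positive.

Under (a′) every relaxation sequence has vanishing steps. For suppose that $i_p=i$, $u^p\to x$ and $u^{p+1}\to y$ along a subsequence. Then $y-x\in V_i$, $G(x)=G(y)$ and $r_i(y)=0$, so strict convexity gives $x=y$.

For nonempty $S\subset Z$ let $V_S=\sum_{i\in S}V_i$. An *$S$-slice* is a translate of $V_S$. An *$S$-valley* is a compact connected set $C\subset K$ with more than one point such that

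- $C$ lies in one $S$-slice,
- $G$ is constant on $C$, and
- $r_i=0$ on $C$ for all $i\in S$.

A *valley* is an $S$-valley for some $S$.

Let $\mathcal P_d$ be the space of real polynomials on $E_n$ of degree at most $d$, and write $G_w=G+w$. A subset of a finite dimensional space is *negligible* if it is covered by countably many compact sets of measure zero. Such a set is both null and of the first category.

**3. Convergence of the sequence.** We begin with a criterion for a single function.

THEOREM 3.1. *If $G\in C^1(K)$ has no valley, then every relaxation sequence with vanishing steps converges to a stationary point.*

**Proof.** Call a set $S\subset Z$ *mobile* if there are $\delta>0$ and integers $a_k<b_k$, $a_k\to\infty$, such that
$$i_p\in S\quad(a_k\le p<b_k),\qquad |u^{b_k}-u^{a_k}|\ge\delta .$$
The empty set is not mobile. Suppose that the sequence diverges. Then $Z$ is mobile, and we choose a minimal mobile set $S$.

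After passing to a subsequence, the sets $X_k=\{u^p:a_k\le p\le b_k\}$ converge in the Hausdorff metric to a compact set $C\subset K$. This set has diameter at least $\delta$, it lies in an $S$-slice, and $G=c$ on it. It is connected because the steps vanish.

Since $C$ is not a valley, $r_i(x)\ne0$ for some $x\in C$ and $i\in S$. Choose $0<\varepsilon<\delta/4$ so that $|r_i|$ is bounded away from zero on the ball $|u-x|\le3\varepsilon$. By (2.1), only finitely many steps of index $i$ end in this ball.

For large $k$ there is $p'\in[a_k,b_k]$ with $|u^{p'}-x|<\varepsilon$. One of $u^{a_k}$, $u^{b_k}$ is farther than $2\varepsilon$ from $x$. Go from $p'$ toward that end of the interval, and stop at the first $p''$ with $|u^{p''}-x|>2\varepsilon$. For large $k$ all iterates from $p'$ to $p''$ lie in the ball, so the steps between them have indices in $S\setminus\{i\}$. But $|u^{p''}-u^{p'}|>\varepsilon$. Thus $S\setminus\{i\}$ is mobile, a contradiction. ∎

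A strictly convex function on a convex domain satisfies (a′), and its restriction to a slice has at most one stationary point. Hence Theorem 3.1 contains [1, Theorem 3.1].

The next theorem shows that valleys are exceptional.

THEOREM 3.2. *Let $G$ have a locally Lipschitz gradient on $K$, and let $d>n/2$. There is a negligible set $\mathcal N\subset\mathcal P_d$ such that the following hold for every $w\notin\mathcal N$.*

(i) *If $G_w$ satisfies* (a′), *then every relaxation sequence for $G_w$ converges to a stationary point of $G_w$.*

(ii) *If $d\ge n$, then every relaxation sequence for $G_w$ with vanishing steps converges to a stationary point of $G_w$.*

We use two lemmas.

LEMMA 3.1. *Let $\mathcal W$ be a finite dimensional vector space and let $O\subset E_N$ be open. For $\tau\in O$ let $B(\tau)$ be a linear map of $\mathcal W$ onto $E_M$, and let $g(\tau)\in E_M$, both locally Lipschitz in $\tau$. If $M>N$, then the set of $w$ such that $B(\tau)w=g(\tau)$ for some $\tau\in O$ is negligible.*

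**Proof.** Near any given $\tau$, a fixed minor of $B$ of order $M$ is nonzero. The equations then express $M$ coordinates of $w$ as locally Lipschitz functions of $\tau$ and the other coordinates. The set is therefore covered by countably many Lipschitz images of closed cubes of dimension $N+\dim\mathcal W-M<\dim\mathcal W$. ∎

LEMMA 3.2. *Values and gradients can be prescribed arbitrarily at $k$ distinct points by a polynomial of degree at most $2k-1$. If $k\ge3$ and no three of the points are collinear, degree $k$ suffices.*

**Proof.** Fix one of the points, $y$. Suppose that a polynomial $Q$ vanishes with its gradient at the other points, while $Q(y)\ne0$. Multiplying $Q$ by affine functions gives any value and gradient at $y$, with zero data at the other points. A sum of such products solves the problem.

In general we take for $Q$ a product of $k-1$ squares of affine functions, each vanishing at one of the other points but not at $y$.

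If no three points are collinear, arrange the other $k-1$ points in cyclic order. For each of the $k-1$ consecutive pairs choose an affine function vanishing on the pair but not at $y$. (When $k=3$ the same pair is used twice.) The product has degree $k-1$, and two of its factors vanish at each point other than $y$. ∎

**Proof of Theorem 3.2.** Fix $S$ and let $s=\dim V_S$. Assume that $s\ge2$ or $d\ge n$. We show that the set of $w$ for which $G_w$ has an $S$-valley is negligible. Since (a′) excludes $S$-valleys with $s=1$, both assertions then follow from Theorem 3.1.

Fix orthonormal coordinates of which the first $s$ run along $V_S$. On an $S$-valley $C$ one of these $s$ coordinates is not constant. There are finitely many choices, so we may suppose it is the first. Write
$$u=(t,v,z)\in E_1\times E_{s-1}\times E_{n-s}.$$
On $C$ the vector $z$ is constant and $t$ fills a nondegenerate interval. For each rational $t$ in that interval select one point of $C$ with first coordinate $t$.

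*Case 1. Some $d$ of the selected points are collinear.* They have the form $(t_a,\alpha+\beta t_a,z)$, $a=1,\dots,d$. We fix the distinct rationals $t_a$, for which there are countably many choices. The unknown $\tau=(\alpha,\beta,z)$ has $N=n+s-2$ components.

The derivatives of $G_w$ in $t$ and $v$ vanish at these points. This gives $M=sd$ linear equations for $w$. To see that the corresponding map $B(\tau)$ is onto, take
$$w=f(t)+h(t)\cdot(v-\alpha-\beta t),\qquad \deg f\le d,\quad \deg h\le d-1.$$
On the line we have $w_v=h(t)$ and $w_t=f'(t)-\beta\cdot h(t)$, and these can be prescribed at $d$ values of $t$. Finally,
$$M-N=s(d-1)+2-n .$$
This is at least $2d-n>0$ if $s\ge2$, and at least $d+1-n>0$ if $d\ge n$. Lemma 3.1 applies.

*Case 2. No line contains $d$ selected points.* Since $d\ge2$ and any two points are collinear, we have $d\ge3$. Finitely many lines contain only finitely many selected points. We can therefore choose, one after another, $d$ selected points $(t_a,v_a,z)$ of which no three are collinear.

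Fix the $t_a$. The unknown $\tau=(v_1,\dots,v_d,z)$ ranges over an open set of dimension $N=d(s-1)+n-s$. The derivatives of $G_w$ in $t$ and $v$ vanish at the $d$ points, and the values of $G_w$ there are equal. This gives $M=sd+d-1$ equations, and $B(\tau)$ is onto by Lemma 3.2. Since
$$M-N=2d-n+s-1>0,$$
Lemma 3.1 applies again. ∎

**4. Converse.** In this section the $V_i$ are the coordinate axes. A quadratic example shows how a valley can be used to defeat relaxation. Let
$$G=\tfrac12(x-y)^2+z_1x+z_2(1-x)+z_1^2+z_2^2 .$$
The exact steps are
$$x\leftarrow y+z_2-z_1,\qquad y\leftarrow x,\qquad z_1\leftarrow -x/2,\qquad z_2\leftarrow (x-1)/2 .$$
Start at $x=y=-2$, $z_1=1$, $z_2=2$. At stage $k=0,1,\dots$ perform the pair of steps in $x$ and $y$ a total of $2^k+3$ times. Then relax $z_2$ if $k$ is even and $z_1$ if $k$ is odd. By induction this last step produces the value $2^{-k-1}$. The limit points fill the segment $(t,t,0,0)$, $0\le t\le1$, on which the gradient is $(0,0,t,1-t)\ne0$.

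We now make this behavior stable under perturbation, and so show that neither bound in Theorem 3.2 can be lowered.

THEOREM 4.1. *In each of the following cases there are a polynomial $G$, a bounded open box $K$ and a neighborhood $W$ of $0$ in $\mathcal P_d$ such that, for every $w\in W$, the function $G_w$ has a relaxation sequence with vanishing steps and no stationary limit point.*

(i) *$n\ge4$ and $d=\lfloor n/2\rfloor$. Here the Hessian of $G_w$ has a positive diagonal on $K$, and the sequence is exact.*

(ii) *$n\ge3$ and $d=n-1$. Here the sequence consists of gradient steps $u_i\leftarrow u_i-\omega_i\,\partial G_w/\partial u_i$ with fixed $\omega_i>0$.*

**Proof.** We first construct functions whose valley survives every small perturbation. We then steer the sequence back and forth along it.

Let $I=[-3/2,3/2]$ and
$$q_1(x)=1+x,\qquad q_2(x)=5-4x-x^2.$$
On $I$ we have $q_1'=1$ and $q_2'\le-1$, and the two functions have no common zero. Let $\lambda$ be a large constant, to be fixed below.

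*The function in case* (i). The variables are $x,y,z_1,\dots,z_{n-2}$. Put $\eta=y-x$, $Q_1=q_1$ and $Q_2=q_2$. Let $Q_3,\dots,Q_{2d-2}$ be the polynomials
$$x+x^e\quad(3\le e\le d),\qquad x+\eta x^e\quad(2\le e\le d-1).$$
If $n$ is odd, let also $Q_{n-2}=x$. Put $q_j(x)=Q_j(x,x)$ and
$$G=\tfrac12\eta^2+\sum_j z_jQ_j(x,y)+\tfrac{\lambda}{2}|z|^2 .$$
Let $K$ be the box $|x|<2$, $|y|<2$, $|z_j|<\rho$. If $\rho$ and $w$ are small, the Hessian of $G_w$ has a positive diagonal on $K$.

Consider the identity
$$G_w(x,y,z)=c+(\eta-\alpha-\beta x)^2\bigl(\tfrac12+H(x,y)\bigr) \tag{4.1}$$
between polynomials in $x,y$ of degree at most $d$. The unknowns are $z,c,\alpha,\beta$ and the polynomial $H$ of degree at most $d-2$. For $w=0$ the identity holds with all unknowns zero. At that solution, the derivatives of the difference of the two sides with respect to the unknowns span
$$1,\quad \eta,\quad \eta x,\quad\text{the }Q_j,\quad\text{and all multiples of }\eta^2\text{ of degree at most }d.$$
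These span all polynomials in $x,y$ of degree at most $d$. By the implicit function theorem, (4.1) has a solution for every small $w$, and this solution tends to zero with $w$. Denote its $z$-component by $z^*$.

A *shift* consists of an exact step in $y$ followed by an exact step in $x$. A *reset of $z_j$* consists of an exact step in $y$ followed by an exact step in $z_j$. Neither depends on the previous value of $y$. A shift replaces $x$ by $\Phi(x,z,w)$, and a reset replaces $z_j$ by $\Psi_j(x,z,w)$. By the implicit function theorem, $\Phi$ and $\Psi_j$ are smooth near $I\times\{0\}\times\{0\}$. We use them only when the resulting point lies in $K$.

For $w=0$ the step in $y$ gives $y=x-\sum z_j\,\partial_yQ_j$. Consequently
$$\Phi=x-\sum z_jq_j'(x)+O(|z|^2),\qquad \Psi_j=-Q_j(x,y)/\lambda .$$
For small $w$ and $z=z^*$, (4.1) shows that the step in $y$ lands on the line $\eta=\alpha+\beta x$, and the step in $x$ then changes nothing. Hence
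$$\Phi(x,z^*,w)=x,\qquad \frac{\partial\Phi}{\partial z_j}(x,0,0)=-q_j'(x),\qquad \Psi_j(x,0,0)=-\frac{q_j(x)}{\lambda}. \tag{4.2}$$
Also $\lambda\Psi_j(x,z,0)$ does not depend on $\lambda$.

*The function in case* (ii). The variables are $x,z_1,\dots,z_d$. Put $q_j=x+x^j$ for $3\le j\le d$, and let
$$G=\sum_j z_jq_j(x)+\tfrac{\lambda}{2}|z|^2$$
on the box $|x|<2$, $|z_j|<1$. The polynomials $1,q_1,\dots,q_d$ form a basis of the polynomials in $x$ of degree at most $d$. So for small $w$ the implicit function theorem gives $z^*$, tending to zero with $w$, such that $G_w(x,z^*)$ is a constant $c$. Define shifts and resets by
$$\Phi=x-\partial G_w/\partial x,\qquad \Psi_j=z_j-\lambda^{-1}\partial G_w/\partial z_j .$$
Again (4.2) holds, and $\lambda\Psi_j(x,z,0)$ does not depend on $\lambda$.

*Estimates for both cases.* Write $\zeta=z-z^*$ and $\|\zeta\|=\max|\zeta_j|$. Put
$$L=\max_I\sum_j|q_j'|,\qquad \theta=\frac1{6(L+1)} .$$
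By (4.2) and the mean value theorem there is a constant $\kappa$, independent of $\lambda$, such that for $x,x'\in I$
$$\Bigl|\Phi(x,z,w)-x+\sum_j\zeta_jq_j'(x)\Bigr|\le\theta\|\zeta\|, \tag{4.3}$$
$$|\Psi_j(x,z,w)-\Psi_j(x',z^*,w)|\le\frac\kappa\lambda\bigl(|x-x'|+\|\zeta\|\bigr), \tag{4.4}$$
provided $w$ and $\zeta$ are small enough. How small may depend on $\lambda$. We now fix $\lambda\ge3\kappa(L+2)/\theta^2$.

Let $x_1=-1$, $x_2=1$, and $x_j=0$ for $j\ge3$. Each $q_j$ has opposite signs at the ends of $I_j=[x_j-\frac14,x_j+\frac14]$. The function
$$\psi_j(x)=\Psi_j(x,z^*,w)-z_j^*$$
tends uniformly to $-q_j/\lambda$ as $w\to0$. So for small $w$ it takes on $I_j$ every value sufficiently near zero. Fix such a $w$.

*The order of the steps.* Let $\varepsilon>0$ be small, and suppose that
$$|x+1|\le\tfrac13,\qquad \varepsilon\le\zeta_2\le3\varepsilon,\qquad \theta\varepsilon\le\zeta_1\le3\theta\varepsilon,\qquad |\zeta_j|\le3\theta\varepsilon\quad(j\ge3). \tag{4.5}$$
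For $j\ge2$ choose targets $x_j'\in I_j$ with
$$\psi_2(x_2')=2\theta^2\varepsilon,\qquad \psi_j(x_j')=0\quad(j\ge3).$$
All targets lie to the right of $x$, and $x_2'$ is the farthest. Perform shifts repeatedly, and reset $z_j$ as soon as $x\ge x_j'$, once for each $j\ge2$. The stage ends with the reset of $z_2$.

As long as $\varepsilon\le\zeta_2\le3\varepsilon$ and all other $|\zeta_j|$ are at most $3\theta\varepsilon$, (4.3) gives
$$\tfrac12\varepsilon=\varepsilon-3\theta(L+1)\varepsilon\le\Phi-x\le3(L+1)\varepsilon .$$
Thus each target is reached after finitely many shifts, and is overshot by at most $3(L+1)\varepsilon$. By (4.4), the reset value of $\zeta_j$ differs from $\psi_j(x_j')$ by at most
$$3\kappa(L+2)\varepsilon/\lambda\le\theta^2\varepsilon .$$
In particular the bounds just assumed persist until the last reset. At the end of the stage
$$|x-1|\le\tfrac13,\qquad \theta\varepsilon\le\zeta_1\le3\theta\varepsilon,\qquad \theta^2\varepsilon\le\zeta_2\le3\theta^2\varepsilon,\qquad |\zeta_j|\le\theta^2\varepsilon\quad(j\ge3).$$
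So (4.5) holds with $\theta\varepsilon$ in place of $\varepsilon$, with the indices $1,2$ exchanged, and with $x$ near $1$. Since $q_1'=1$, the shifts now move $x$ to the left, subject to the same bounds. The same construction returns us to (4.5) with $\theta^2\varepsilon$ in place of $\varepsilon$.

Start from a point satisfying (4.5), with $y=x$ in case (i), and continue indefinitely. Every variable is corrected infinitely often, the iterates stay in a compact subset of $K$, the steps vanish, and $z\to z^*$. In case (i) also $\eta-\alpha-\beta x\to0$. Hence $G_w(u^p)\to c$. The last condition in (2.1) is immediate in case (i). In case (ii) it follows from the vanishing of the gradient steps and uniform continuity of the gradient.

At any limit point, the derivatives of $G_w$ in $z_1$ and $z_2$ differ from $q_1(x)$ and $q_2(x)$ by amounts that tend to zero with $w$, uniformly for $x\in I$. For small $w$ they cannot both vanish. ∎

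**5. Remarks.** 1. The exceptional set in Theorem 3.2 depends only on $G$, $d$ and the subspaces. The order may therefore be chosen with full knowledge of $w$ and of the iterates. If $K$ is bounded and convex, the $V_i$ are the axes, and the $a_{ii}$ have a positive lower bound on $K$, then $G_w$ satisfies (a′) for all small $w$.

2. The failure in Theorem 4.1 is peculiar to unbounded gaps. If the steps vanish and each index occurs in every block of $T$ consecutive steps, then (2.1) gives $r(u^p)\to0$ at once.

3. Approximate relaxation is covered. Consider a freely steered sequence in a compact subset of $K$, with steps $\Delta_p=u^{p+1}-u^p\in V_{i_p}$. Suppose that for positive constants $c_1,c_2$
$$G(u^p)-G(u^{p+1})\ge c_1|\Delta_p|^2,\qquad \min\{|r_{i_p}(u^p)|,\,|r_{i_p}(u^{p+1})|\}\le c_2|\Delta_p| .$$
Then $\Delta_p\to0$ and (2.1) holds. These are the usual conditions for gradient and proximal steps.

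They also hold for the Newton steps $\Delta_p=-\omega_pr_i(u^p)/a_{ii}(u^p)$, $i=i_p$, of [1, §6], provided that $K$ is convex, $0<\alpha\le a_{ii}\le\beta$ on $K$, and $0<\gamma\le\omega_p\le2\alpha/\beta-\gamma$. Indeed Taylor's formula gives a decrease of at least $(\alpha/\omega_p-\beta/2)|\Delta_p|^2$.

4. Without convexity the limit need not be a minimum, and it may depend on the starting point and the order.

**6. Relaxation with jumps.** If (a′) fails, exact minimization may jump between distant points on nearly the same level, and the steps need not vanish. This happens in Powell's examples [6]. A perturbation of higher degree removes this obstruction as well.

THEOREM 6.1. *Let $G$ have a locally Lipschitz gradient on $K$, and let $d\ge2n+1$. For all $w\in\mathcal P_d$ outside a negligible set, every relaxation sequence for $G_w$ converges to a stationary point of $G_w$.*

For $x,y\in K$ write $x\to_i y$, and call this a *move of index $i$*, if
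$$y-x\in V_i,\qquad G_w(x)=G_w(y),\qquad P_i\operatorname{grad}G_w(y)=0 .$$
We allow $x=y$. A *chain* is a finite succession of moves. Let $R(x)$ be the set of points that can be reached from $x$ by a chain, including $x$ itself. An *$S$-cycle* is a closed chain whose set of indices is exactly $S\neq\emptyset$. Let $\Gamma$ be the set of $x$ such that $x\to_ix$ for some $i$. The end point of any move belongs to $\Gamma$.

LEMMA 6.1. *Under the hypotheses of Theorem 6.1, the following hold for all $w$ outside a negligible set.*

(A) *For $x\in\Gamma$ the set $R(x)$ has at most $n$ points.*

(B) *The $S$-cycles in a given $S$-slice and a given level set of $G_w$ contain at most $n$ points altogether.*

(C) *Every $Z$-cycle consists of a single point.*

**Proof.** By a *diagram* we mean $k\le n+1$ distinct points $y^1,\dots,y^k$ of $K$, lying in one $S$-slice and one level set, together with a list of moves among them. Let $U_b$ be the sum of the $V_i$ over the listed moves $y^a\to_iy^b$ that end at $y^b$.

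Let $X$ be the vector space of all $(\xi^1,\dots,\xi^k)\in(E_n)^k$ such that $\xi^b-\xi^a\in V_S$ for all $a,b$, and $\xi^b-\xi^a\in V_i$ for each listed move $y^a\to_iy^b$. Let $X_0$ be the subspace on which $\xi^b\perp U_b$ for all $b$, and put $\nu=\dim X_0$. Then
$$\dim X\le\nu+\sum_b\dim U_b .$$

The tuple $(y^1,\dots,y^k)$ lies in the open subset of $X$ where the points are distinct and belong to $K$. The gradient of $G_w$ at $y^b$ is orthogonal to $U_b$, and the $k$ values of $G_w$ are equal. These are $\sum\dim U_b+k-1$ linear equations for $w$. They are independent by Lemma 3.2, since $2k-1\le d$. There are only finitely many choices of $k$, $S$ and the pattern of moves. So by Lemma 3.1, outside a negligible set of $w$ every diagram satisfies
$$k\le\nu+1. \tag{6.1}$$

For $\xi\in X_0$, each listed move $y^a\to_iy^b$ gives $\xi^b=\xi^a-P_i\xi^a$. Thus $|\xi^b|\le|\xi^a|$, with equality only if $\xi^b=\xi^a$. Along a listed $S$-cycle the vectors $\xi^a$ are therefore all equal and orthogonal to $V_S$.

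Suppose (A) fails. Choose $n+1$ points of $R(x)$, beginning with $y^1=x$, each of the others being reached by one move from an earlier point. List these moves and a move $x\to_ix$, and take $S=Z$. Then $\xi\in X_0$ is determined by $\xi^1$, which is orthogonal to $V_i$. Hence $\nu\le n-1$, contrary to (6.1).

Suppose (B) fails. Traverse such cycles one after another, listing their moves, and stop as soon as $n+1$ distinct points have been met. Let $y^b$ be the starting point of the last cycle entered, and add a move $y^b\to_iy^b$ to the list. For $\xi\in X_0$, all the $\xi^a$ have the same projection on $V_S^\perp$, and on the earlier cycles they are equal to this projection. On the last cycle they are determined by $\xi^b$. So $\xi^b$ determines $\xi$, and again $\nu\le n-1$, contrary to (6.1).

Finally, a $Z$-cycle has at most $n$ points by (A). It forms a diagram with $\nu=0$, and (6.1) gives (C). ∎

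**Proof of Theorem 6.1.** Take $w$ as in Lemma 6.1, and let $\{u^p\}$ be a relaxation sequence for $G_w$. All its limit points lie in $\Gamma$ and on the level $c$. By (2.1),
$$\text{if } i_p=i,\ u^p\to x,\ u^{p+1}\to y\text{ along a subsequence, then }x\to_iy. \tag{6.2}$$

An *$S$-passage from $x$ to $y$* is a sequence of intervals $[a_k,b_k]$, with $a_k\to\infty$, such that
$$u^{a_k}\to x,\qquad u^{b_k}\to y,\qquad \{i_p:a_k\le p<b_k\}=S .$$
We claim that for every $S$-passage from $x$ to $y$ there is a chain from $x$ to $y$ whose set of indices is exactly $S$. This is trivial for empty $S$. Assume it for all proper subsets of $S$.

A *round* is a block of consecutive steps with indices in $S$ that ends as soon as every index of $S$ has appeared. Without its last step, a round uses a proper subset of $S$. Suppose that a sequence of rounds recedes to infinity and that their first and last points converge. Passing to a subsequence and using the induction hypothesis and (6.2), we see that the two limits are joined by a chain with index set $S$.

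Now take an $S$-passage from $x$ to $y$. Let $\Lambda$ be the set of all limit points of sequences $u^{p_k}$ with $a_k\le p_k\le b_k$. We show that $\Lambda$ is finite.

Let $u^{p_k}\to v$ along a subsequence. Cut $[a_k,p_k]$ into rounds, followed by a remainder that uses a proper subset of $S$. If there are fewer than $n$ rounds for infinitely many $k$, pass to a subsequence along which their number is fixed and the iterates at the cuts converge. The preceding observation, and the induction hypothesis applied to the remainder, give $v\in R(x)$.

Otherwise consider the last $n$ rounds. Along a subsequence their $n+1$ end points converge to points $x^0,\dots,x^n$. Each of these is joined to the next by a chain with index set $S$, and $v\in R(x^n)$. All of them lie in $R(x^0)$, so two coincide by (A). Thus $v$ can be reached from a point of an $S$-cycle in the slice $x+V_S$ and on the level $c$.

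By (A) and (B), the two alternatives leave only finitely many possibilities for $v$. So $\Lambda$ is finite.

By compactness, the distance from $u^p$ to $\Lambda$ tends to zero as $k\to\infty$, uniformly for $a_k\le p\le b_k$. Let $\pi(p)$ be the point of $\Lambda$ nearest to $u^p$. For large $k$ we have $\pi(a_k)=x$, $\pi(b_k)=y$ and
$$\pi(p)\to_{i_p}\pi(p+1)\qquad(a_k\le p<b_k).$$
Indeed, if the last assertion failed for infinitely many $k$, it would fail infinitely often with the same two points and the same index, contrary to (6.2). This is the required chain, and the claim is proved.

Let $x$ and $y$ be any two limit points of $\{u^p\}$. Since every index occurs infinitely often, there are $Z$-passages from $x$ to $y$ and from $y$ to $x$. Hence $x$ and $y$ lie on one $Z$-cycle, and $x=y$ by (C). The sequence therefore converges, and its limit is stationary. ∎

**7. Application to elliptic equations.** Let the $V_i$ be the coordinate axes. Discretizing a variational integral as in [1, §7], with an added term depending on the unknown function itself, leads to
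$$G(u)=H(u)+\sum_{i=1}^nf_i(u_i). \tag{7.1}$$
Here $H$ collects the terms in the difference quotients, including the boundary values. No convexity is assumed of $H$ or of the $f_i$.

THEOREM 7.1. *Every relaxation sequence for* (7.1) *with vanishing steps converges to a stationary point in each of the following cases.*

(i) *The $f_i$ are polynomials of the same degree $e\ge2$, and $H$ is a polynomial of lower degree.*

(ii) *$H$ has a locally Lipschitz gradient, and $(f_1,\dots,f_n)$ is an $n$-tuple of polynomials of degree at most $n$, outside a negligible set depending on $H$.*

**Proof.** By Theorem 3.1 it suffices to exclude valleys.

(i) On an $S$-slice, the equations $r_i=0$, $i\in S$, express each $u_i^{e-1}$ as a polynomial of lower total degree. Modulo these equations, every polynomial reduces to a combination of monomials with all exponents less than $e-1$. The quotient algebra is thus finite dimensional, and the equations have finitely many solutions.

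(ii) On an $S$-valley some coordinate $u_j$, $j\in S$, is not constant. Choose $n$ points of the valley with distinct rational values of $u_j$. Fix these rationals and the pattern of equalities among the values of each other coordinate at the $n$ points. There are countably many choices.

For $i\in S\setminus\{j\}$ let $m_i\le n$ be the number of distinct values of $u_i$ at these points. These values and the coordinates outside $S$ make $N=\sum m_i+n-|S|$ unknowns. Impose $r_j=0$ at all $n$ points, and $r_i=0$ at one point for each of the $m_i$ values. These are $M=\sum m_i+n>N$ equations. They prescribe each $f_i'$ at no more than $n$ distinct arguments, and so are independent. Lemma 3.1 applies. ∎

As an example, take the five point approximation, with mesh width $h$ and Dirichlet data, to the Allen–Cahn equation $\Delta u=\varepsilon^{-2}(u^3-u)$. Then
$$G(u)=\frac12\sum(u_i-u_j)^2+\frac{h^2}{4\varepsilon^2}\sum_{i=1}^n(u_i^2-1)^2,$$
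where the first sum runs over the edges of the mesh. This function is not convex once $\varepsilon^{-2}$ exceeds the least eigenvalue of the discrete operator $-\Delta$, so [1] does not apply. However, its sublevel sets are compact, and
$$a_{ii}=4+h^2\varepsilon^{-2}(3u_i^2-1)>0\qquad\text{if }h<2\varepsilon .$$
For such $h$ the exact steps are uniquely defined, they do not increase $G$, and (a′) holds. By Theorem 7.1(i), exact relaxation converges to a solution of the difference equations for all boundary data, every initial guess and every free steering order.
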